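# Bounding the Cost of Lifted Search under Arbitrary Variable Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted search visits one assignment from each class of symmetric assignments, and one would like to know the number $N$ of classes before the search starts. Smith and Gogate gave formulas for this number when the symmetries come from interchangeable entities. For a general group of variable permutations, computing $N$ is #P-hard. We show that it can nevertheless always be bounded to within a polynomial. Given generators for any group permuting $n$ variables with $k\ge2$ values each, a deterministic polynomial-time algorithm returns $\hat N$ with $N\le\hat N\le N^C$, where $C$ is a large absolute constant. For each fixed $\delta>0$, the exponent can be reduced to $1+\delta$ once $k$ exceeds a constant depending only on $\delta$. The bound is essentially a product of numbers of weak compositions, so this form of cost formula is universal. When the group must be inferred from relational evidence, over a fixed vocabulary containing a unary and a binary predicate, computing a polynomially tight bound is equivalent to graph isomorphism.

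## 1 Introduction

Search-based lifted algorithms such as probabilistic theorem proving [7] save work by branching on counts of indistinguishable variables. Their cost can be anywhere from polynomial to exponential, so a system that combines search with sampling needs to predict it. Taghipour et al. [20] bounded the cost of lifted inference by a lifted width. Smith and Gogate [19] counted the branches directly and used the count to Rao-Blackwellise a sampler. In their basic case, $m$ interchangeable entities with $s$ states each generate
$$W(m,s)=\binom{m+s-1}{s-1}$$
branches, and independently counted sets of entities contribute a product of such terms.

Interchangeable entities are only one source of symmetry. Factor graphs and models with relational evidence have general permutation groups as symmetries [4, 16], and exact inference can enumerate one assignment per orbit [10, 17]. Much less is known about predicting the size of this search. Counting the orbits is #P-hard [8], and a fully polynomial randomised approximation scheme would give one for independent sets in bipartite graphs [9]. The estimator of Diaconis and Zhong [6] depends on the mixing of a Markov chain. Babai and Pyber [3] proved that a group on $n$ Boolean variables has $2^{\Omega(n/t)}$ orbits if its alternating composition factors have degree at most $t$. Their bound is one-sided, and it can be constant when the true count is exponential.

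We make the following contributions:

1. We associate with every permutation group a *counting schematic*. We prove that its product of weak compositions is polynomially related to the number $N$ of orbits on assignments.
2. We construct the schematic from generators in time polynomial in the input, even when $N$ is exponential. To our knowledge, this is the first polynomial-time constant-factor approximation of $\log N$ for arbitrary permutation groups. For sufficiently large alphabets, the factor is $1+\delta$.
3. We show that polynomially tight prediction from relational evidence, over a fixed vocabulary, reduces to graph isomorphism. The converse holds as soon as there is a unary and a binary predicate.

Our cost measure is the number of branches in a symmetry-reduced enumeration. It is not a lower bound for algorithms that also exploit independence, although it can be applied to each cluster of a decomposition. Symmetries permute variables and leave their values unchanged. The constants are large, and the results are theoretical.

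The proof builds on the imprimitivity forests and order estimates used in [3, 12], and on Wielandt's one-headed subgroups [21]. Clote and Kranakis [5] and Babai, Beals and Takácsi-Nagy [2] related the complexity of invariant functions to the number of orbits. Our exact counting subroutine, Lemma 4.4, is in that tradition, and we do not claim it as a contribution.

## 2 Background and Terminology

**Lifted Search Spaces.** Let $\Omega$ be a set of $n\ge1$ variables with values in $[k]=\{1,\dots,k\}$, where $k\ge2$. For $G\le\mathrm{Sym}(\Omega)$, let $N(G)$ be the number of orbits of $G$ on $[k]^\Omega$. Put $\lambda(G)=\log N(G)$, with logarithms in base 2. For $K\le G$ we have
$$N(G)\le N(K)\le|G:K|\,N(G),\qquad N(G)\ge\max(n+1,k).\tag{1}$$
The last inequality holds because $G$ preserves the number of occurrences of each value.

**Permutation Groups.** For $D\subseteq\Omega$, we write $G_D$ for the setwise stabiliser, $G_{(D)}$ for the pointwise stabiliser, and $G^D$ for the group that $G_D$ induces on $D$. The *support* of a group is the set of points it moves. A subgroup is *subnormal* if it is reached by a chain of subgroups, each normal in the preceding one. We write $H'$ for the derived subgroup of $H$.

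We use Maróti's theorem [14]: a primitive group of degree $d$ that does not contain $A_d$ has order less than $50d^{\sqrt d}$. We also use the fact that, for $m\ge7$, every automorphism of $A_m$ is induced by $S_m$.

Groups are given by generators. Orders, membership, pointwise stabilisers, stabilisers of blocks, kernels of actions and derived subgroups are computable in deterministic polynomial time [18]. So are composition series [13], chief series and centralisers of chief factors [11]. For a subgroup of index $j$ with a polynomial-time membership test, generators and coset representatives can be found in time polynomial in $j$ and the input size [18].

**Wreath Products.** For $H\le\mathrm{Sym}(B)$, the group $H\wr S_m$ acts on $m$ copies of $B$. It permutes the copies and applies an element of $H$ independently in each. An orbit of assignments is a multiset of $H$-orbits, so
$$N(H\wr S_m)=W(m,N(H)).\tag{2}$$
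Let $H\wr^+S_m$ consist of the elements $(h_1,\dots,h_m;\sigma)$ with $\sigma$ even and $h_1\cdots h_m\in H'$. This subgroup is normal, with an abelian quotient of order $2|H:H'|$.

**One-Headed Subgroups.** Call $M$ *one-headed* if $M=M'$ and $M$ has a unique maximal normal subgroup $R(M)$. Its *head* is $M/R(M)$. Let $\mathcal M(G)$ be the set of one-headed subnormal subgroups of $G$. If $M\in\mathcal M(G)$ and $M\le Y\le G$, then $M\in\mathcal M(Y)$. The next lemma collects classical facts [21] and an algorithmic consequence.

**Lemma 2.1** *Let $G$ be a finite group.*

- *(a) If $G/X$ is nonabelian simple, exactly one member of $\mathcal M(G)$ is not contained in $X$. It is the intersection of all normal subgroups of $G$ not contained in $X$.*
- *(b) For $X\trianglelefteq G$, the heads of the members of $\mathcal M(G)$ not contained in $X$ are the nonabelian composition factors of $G/X$, with multiplicity.*
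- *(c) If $M\in\mathcal M(G)$ and $S$ is subnormal in $G$, then $M\le S$ or $S$ normalises $M$.*
- *(d) $\mathcal M(X\times Y)=\mathcal M(X)\cup\mathcal M(Y)$.*
- *(e) A one-headed group with head $A_m$ acts trivially on any set of fewer than $m$ points.*
- *(f) For a permutation group $G$, the members $M\in\mathcal M(G)$ and their subgroups $R(M)$ can be listed in polynomial time.*

Proofs not given in the main text appear in the supplementary material below.

## 3 Counting Schematics

We first identify the parts of a group that behave like interchangeable entities.

**Definition** A *counting subgroup* of $G$ is a member $M\in\mathcal M(G)$ whose support can be identified with $B\times[m]$, where $m\ge9$, so that $M=H\wr^+S_m$ for some $H\le\mathrm{Sym}(B)$. The copies of $B$ are its *blocks*. Its parameters are $m$, $b=|B|$ and $s=N(H)$. We write $\overline M=H\wr S_m$.

These data are determined by $M$. Indeed, $R(M)$ is the kernel of the action on blocks, and a point stabiliser $M_x$ induces $A_{m-1}$ on the blocks not containing $x$. Thus, for $x,y$ in the support,
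$$x,y\text{ lie in the same block}\iff M_xR(M)=M_yR(M).\tag{3}$$
The group $H$ is the group induced on a block. The group $\overline M$ consists of the permutations that agree on each block with some element of $M$.

Counting subgroups can overlap, as the row and column symmetries of a matrix do. We therefore select among them. Fix $0<\varepsilon\le1/12$. Let $m_0$ be a power of two that is sufficiently large in terms of $\varepsilon$, and put
$$L=m_0^{\log m_0},\qquad a=\lceil4L/\varepsilon\rceil.$$

**Definition** A counting subgroup $M$ is *admissible* if:

- (i) $m\ge m_0$, $b\le2^{\lfloor\sqrt m\rfloor}$ and $s\le n^a$;
- (ii) every counting subgroup $E$ with at least $m$ blocks, whose support meets that of $M$, satisfies $E\le M$ or $M\le E$.

Distinct maximal admissible subgroups have disjoint supports, by (ii) applied to the one with fewer blocks.

**Definition** The *counting schematic* of $G$ is the partition $U$ of $\Omega$ into the supports of the maximal admissible subgroups and the remaining singletons. Its parts are called *units*. A unit $u$ carries its subgroup $M_u$, its block group $H_u$ and its parameters $m_u,s_u$. For a singleton, put $M_u=\overline M_u=1$, $m_u=1$ and $s_u=k$.

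Admissibility is preserved by conjugation. Hence $U$ is $G$-invariant and $K=\prod_uM_u$ is normal in $G$. Define $w(u)=\log W(m_u,s_u)$, and extend $w$ additively to unions of units. Our bound is
$$\hat N=\prod_{u\in U}|\overline M_u:M_u|\;W(m_u,s_u).\tag{4}$$

---

**Algorithm 1** Function boundCost

1. **Input:** generators for $G$, and $k$
2. List $\mathcal M(G)$ and identify the counting subgroups.
3. For each one, call countStates$(H,n^a)$, which returns $s$ or reports that $s>n^a$.
4. Select the maximal admissible subgroups and form $U$.
5. **Return** $\hat N$ from Equation (4).

---

**Example** Suppose the evidence arranges the entities in $m$ directed cycles of odd prime length $p$, with one unknown Boolean atom per entity. No transposition of two entities preserves the evidence. The group is $C_p\wr S_m$, and each cycle has $s=2+(2^p-2)/p$ states. For large $m$ there is one unit, and $\hat N=2p\,W(m,s)=2p\,N(G)$.

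Ignoring the rotations would give $W(m,2^p)$, whose degree in $m$ is too large by a factor of about $p$. This is why Algorithm 1 counts the states of a block exactly.

## 4 Complexity Analysis

**4.1 A Single Counting Subgroup.** The first lemma recognises counting subgroups. Its hypothesis is clearly also necessary, so together with (3) it gives a polynomial-time test.

**Lemma 4.1** *Suppose $M\in\mathcal M(G)$ induces $A_m$, with $m\ge9$, on a partition $B_1,\dots,B_m$ of its support. If each $M_{(B_i)}$ induces $A_{m-1}$ on the other parts, then $M$ is a counting subgroup with these blocks.*

The second lemma shows that a counting subgroup leaves little further symmetry on its support.

**Lemma 4.2** *Let $M$ be a counting subgroup with support $D$, with $m\ge m_0$ and $\log b\le\sqrt m$. Then both $s$ and the index of $M$ in its normaliser in $\mathrm{Sym}(D)$ are at most $W(m,s)^\varepsilon$.*

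Regard $M_u$ as a group on $u$. Both $G^u$ and $\overline M_u$ normalise it, so (1), (2) and Lemma 4.2 give
$$\log|G^u:M_u|\le\varepsilon w(u),\qquad \lambda(M_u)\le(1+\varepsilon)w(u),\qquad \lambda(G^u)\ge(1-\varepsilon)w(u).\tag{5}$$
They also give
$$N(G)\le N(K)\le\hat N\le2^{(1+\varepsilon)w(\Omega)}.\tag{6}$$

**4.2 Tightness of the Schematic.** The main difficulty is the converse of (6). We must show that the symmetries omitted from the schematic save only a polynomial amount.

**Theorem 4.3** *For every permutation group $G$ and every $k\ge2$,*
$$\lambda(G)\ge\frac{w(\Omega)}{4L}\qquad\text{and}\qquad\lambda(G)\ge(1-7\varepsilon)w(\Omega)-|U|\log L.$$
*Moreover, $|G:K|\le N(G)^{O(1)}$, with an exponent depending only on $\varepsilon$. For every non-singleton unit, both $s_u$ and $|\overline M_u:M_u|$ are at most $\sqrt{N(G)}$.*

The proof charges the omitted symmetries to the variables they move. A large alternating composition factor that cannot be paid for in this way turns out to come from an admissible subgroup, so it was not omitted.

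**4.3 Counting the States of a Block.** The square-root bound in Theorem 4.3 makes a recursive exact count efficient whenever the answer is small.

**Lemma 4.4** *There is a deterministic procedure countStates$(G,T)$ that returns $N(G)$ if $N(G)\le T$, and otherwise reports that $N(G)>T$. Its running time is polynomial in $T$ and the input size.*

**4.4 Overall Complexity.**

**Theorem 4.5** *There is an absolute constant $C$ and a deterministic polynomial-time algorithm which, given generators for $G\le\mathrm{Sym}(\Omega)$ and $k\ge2$ in binary, returns $\hat N$ with*
$$N(G)\le\hat N\le N(G)^C.$$
*For every fixed $\delta>0$, there is a constant $k_0$ and a deterministic polynomial-time algorithm achieving $N(G)\le\hat N\le N(G)^{1+\delta}$ for all $G$ and all $k\ge k_0$.*

Proof: For fixed $\varepsilon$, Algorithm 1 runs in polynomial time by Lemmas 2.1(f), 4.1 and 4.4. Its output has polynomial length, since $w(\Omega)\le n\log k$. With $\varepsilon=1/12$, Equation (6) and Theorem 4.3 give the first claim with $C=8L$.

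Every unit has $w(u)\ge\log k$. If $k\ge L^{1/\varepsilon}$, then $|U|\log L\le\varepsilon w(\Omega)$, and therefore
$$\log\hat N\le\frac{1+\varepsilon}{1-8\varepsilon}\,\lambda(G).$$
Choose $\varepsilon$ so that this ratio is at most $1+\delta$. ∎

If a search is split into clusters, each with a given group, the same guarantees hold for the sum and the maximum of their costs.

## 5 An Application: Bounding Cost from Relational Evidence

Fix a finite relational vocabulary. *Evidence* $\mathbf e$ is a partial truth assignment to the ground atoms over an explicitly listed finite domain. Let $G_{\mathbf e}$ be the group induced on the unobserved atoms by the domain permutations that preserve $\mathbf e$. The weights of every constant-free Markov logic network over this vocabulary are invariant under $G_{\mathbf e}$. Enumerating the completions of $\mathbf e$ up to this symmetry takes $N_{\mathbf e}=N(G_{\mathbf e})$ branches.

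**Theorem 5.1** *Fix $C'\ge C$. Computing a number in $[N_{\mathbf e},N_{\mathbf e}^{C'}]$ from $\mathbf e$ is polynomial-time Turing reducible to graph isomorphism, and can be done in quasipolynomial time. If the vocabulary contains a unary and a binary predicate, graph isomorphism also reduces to this problem.*

Proof: Encode the evidence as a coloured graph of polynomial size with the same automorphisms on the domain. Generators for its automorphism group can be found in polynomial time with a graph isomorphism oracle [15]. Now apply Theorem 4.5. Graph isomorphism is decidable in quasipolynomial time [1].

For the converse, it suffices to compare connected graphs $X$ and $Y$. Choose a constant $m$ with $(m+1)^{C'}<2^m$. Create $m$ hubs, and join hub $i$ to every vertex in $i$ private copies of $X$ and $m-i$ private copies of $Y$. Observe the binary predicate as adjacency. Leave the unary predicate unobserved on the hubs, and set all remaining atoms to false.

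If $X\cong Y$, then $G_{\mathbf e}=S_m$ and $N_{\mathbf e}=m+1$. Otherwise the hubs have pairwise non-isomorphic neighbourhoods, so $G_{\mathbf e}=1$ and $N_{\mathbf e}=2^m$. The bound distinguishes the two cases. ∎

This extends the switching rule of the Rao-Blackwellised sampler in [19]. Add the sampled atoms to the evidence, and start exact enumeration when $\hat N$ is at most a budget $T$. The rule never starts a search with more than $T$ branches, and it accepts every search with at most $T^{1/C}$ branches.

## 6 Conclusions and Future Work

For every group of variable permutations, the size of the lifted search space is polynomially related to a product of weak compositions that can be computed in polynomial time. For Boolean variables our exponent $C$ is very large, and we have not tried to optimise it. Finding the best achievable exponent, and handling symmetries that also permute values, are natural next problems.

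# Supplementary Material

## S1 Proof of Lemma 2.1

(a) Call a subgroup *covering* if it maps onto $G/X$. A subnormal subgroup is either covering or contained in $X$. The commutator of two covering subgroups is covering. Hence the intersection $M$ of all normal covering subgroups is covering, and $M=M'$.

Repeat this construction inside $M$. The result is normalised by $G$, so it equals $M$. Thus no proper normal subgroup of $M$ is covering, and $M$ is one-headed with $R(M)=M\cap X$.

Let $E\in\mathcal M(G)$ be covering, with $E=E_r\trianglelefteq\dots\trianglelefteq E_0=G$. If $M\le E_i$, then $M\cap E_{i+1}$ is normal in $M$ and contains the covering group $[M,E_{i+1}]$. So $M\le E_{i+1}$, and by induction $M\le E$. As $M$ is normal in $E$ and is not contained in $R(E)=E\cap X$, we have $M=E$.

(b) Apply (a) to the nonabelian steps of a composition series through $X$. At an abelian step, every perfect subgroup of the upper term lies in the lower term.

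(c) Suppose $M\not\le S$. In a composition series through $S$, let $Y$ be the last term containing $M$. Then $S\le Y$, and $M\trianglelefteq Y$ by (a).

(d) The right side is contained in the left, and the two have the same size by (b).

(e) Every nontrivial quotient maps onto $A_m$, and $m!/2>(m-1)!$.

(f) For each nonabelian step $Y/X$ of a composition series, start with $M=Y$. Replace $M$ by a proper normal covering subgroup for as long as one exists. This takes at most $\log n!$ rounds. It ends at the member described in (a), with $R(M)=M\cap X$.

To find a replacement, first try $M'$. If $M=M'$, it suffices to try the maximal normal subgroups $J$, whose quotients are nonabelian. Any chief series of $M$ has a factor $Y_1/Y_2$ with $Y_2\le J$ and $Y_1\not\le J$. Then $Y_1\cap J=Y_2$, so this factor is isomorphic to $M/J$ and its centraliser is $J$. It therefore suffices to try the centralisers of the chief factors. ∎

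## S2 Proofs for a Single Counting Subgroup

**S2.1 Proof of Lemma 4.1.** The kernel of the action on the parts is $R(M)$. For $I\subseteq[m]$ with $|I|\ge5$, let $M[I]$ be the subgroup supported in $\bigcup_{i\in I}B_i$.

Let $Y$ be the preimage of $\mathrm{Alt}(I)$ in $M$. For each $i\notin I$, the group $Y_{(B_i)}$ is normal in $Y$ and maps onto $\mathrm{Alt}(I)$. By Lemma 2.1(a), so does their intersection $M[I]$. The groups $M[I]$ with $|I|=5$ thus generate a normal subgroup not contained in $R(M)$, which must be $M$.

For a 5-set $I$ containing $i$ and $j$, let $F(i,j)$ be the set of bijections $B_i\to B_j$ obtained by restricting elements of $M[I]$. This set does not depend on $I$. Indeed, an element of $M[[m]\setminus\{i,j\}]$ carries $I$ to any other such 5-set, and conjugation by it leaves these restrictions unchanged.

Any three indices lie in a common 5-set, so the sets $F(i,j)$ are closed under composition and inversion. They contain the restrictions of the generators of $M$, and hence those of all elements of $M$. Put $H=F(1,1)$, and identify each $B_j$ with $B_1$ through a member of $F(1,j)$. Then $M\le H\wr S_m$. Since $M$ is perfect, $M\le H\wr^+S_m$.

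For the reverse inclusion we use the classical commutator construction of 3-cycles. Take distinct $i,j,l$ and maps $f\in F(i,j)$, $f'\in F(i,l)$. As $m\ge9$, there are 5-sets $I\ni i,j$ and $I'\ni i,l$ with $I\cap I'=\{i\}$. Extend $f$ and $f'$ to $g\in M[I]$ and $g'\in M[I']$. Their supports meet exactly in $B_i$. Composing from right to left, $gg'g^{-1}g'^{-1}$ acts by
$$x\mapsto fx\mapsto f'x\mapsto x\qquad(x\in B_i)$$
and fixes all other points.

When $f$ and $f'$ are the chosen identifications, these elements generate the copy of $A_m$ that permutes the blocks rigidly. Dividing a twisted 3-cycle by a rigid one gives an element acting as any $h\in H$ on one block and as $h^{-1}$ on another. Commutators of two such elements sharing one block generate $H'$ on that block alone. Together these elements generate $H\wr^+S_m$. ∎

**S2.2 Proof of Lemma 4.2.** By Burnside's lemma, $s$ is the average of $k^{c(h)}$ over $h\in H$, where $c(h)$ counts cycles. Some $h$ therefore has at most $\log s$ cycles. A permutation commuting with $h$ is determined by the images of one point from each cycle. So the centraliser of $h$ in $\mathrm{Sym}(B)$ has order at most $b^{\log s}$.

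Let $J$ be the normaliser of $H$ in $\mathrm{Sym}(B)$. The $J$-conjugates of $h$ lie in $H$, and its $H$-conjugates lie in $hH'$. Consequently,
$$|J:H|\le b^{\log s},\qquad|H:H'|\le b^{\log s}.$$

A permutation normalising $M$ permutes its blocks, by (3), and normalises $\overline M$. Modulo $\overline M$ it stabilises each block, so it has the form $(y_1,\dots,y_m)$ with $y_jHy_i^{-1}=H$ for all $i,j$. All the $y_i$ thus lie in one coset of $H$ in $J$. The index of $M$ in its normaliser is at most
$$2|H:H'|\,|J:H|\le2b^{2\log s}.$$

Put $w=\log W(m,s)$ and $r=(1+2\log b)\log s$. It remains to show that $r/w\to0$ uniformly as $m\to\infty$. Recall that $b<s$ by (1).

- If $s\le\sqrt m$, then $w\ge\frac12(s-1)\log m$ and $r=O(s-1)$.
- If $\sqrt m<s\le m^2$, then $w\ge\min(m,s-1)\ge\sqrt m-1$ and $r=O(\log^2m)$.
- If $s>m^2$, then $w\ge m\log(s/m)\ge\frac12m\log s$ and $r\le(1+2\sqrt m)\log s$. ∎

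## S3 Proof of Theorem 4.3

**S3.1 A Forest over the Units.** On each orbit of $G$ on $U$, choose a maximal chain of invariant partitions. Their parts form a forest whose leaves are the units. The group $G$ acts on this forest and fixes its roots. We identify a node with the set of variables below it. For an internal node $v$, the stabiliser $G_v$ induces a primitive group $P_v$ on its $d_v\ge2$ children.

A node is *low* if it contains at most $L$ units and every internal node of its subtree, including itself, has degree below $m_0$. All other nodes are *high*. A high node is *giant* if $d_v\ge m_0$ and $P_v\ge A_{d_v}$, and *ordinary* otherwise.

Let $Q$ be the subgroup stabilising every maximal low node. Then $K\le Q\trianglelefteq G$. A *cell* is the union of a $Q$-orbit of units. The cells form a $G$-invariant partition, and each cell lies in one maximal low node.

For a cell $O$, put $z(O)=\lambda(G^O)$, and extend $z$ additively to unions of cells. Since $Q\le\prod_OG^O$, Equation (1) gives
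$$\lambda(G)\ge z(\Omega)-\log|G:Q|.\tag{7}$$
It also gives, for every union $\Delta$ of cells,
$$z(\Delta)\ge\log(|\Delta|+1),\qquad z(\Delta)\ge\#\{\text{cells in }\Delta\}.\tag{8}$$

Suppose $O$ consists of $j\le L$ units, one of which is $u$. Then $G^O$ embeds as a permutation group in $G^u\wr S_j$. Using (2), (5) and $W(j,q)\ge\max(q,q^j/j!)$, we obtain
$$z(O)\ge\frac{w(u)}2\ge\frac{w(O)}{2L},\qquad z(O)\ge(1-\varepsilon)w(O)-j\log L.\tag{9}$$

Our goal is to prove that $\log|G:Q|\le6\varepsilon z(\Omega)$.

The children of a high node $v$ are conjugate unions of cells. Write $z^-(v)$ for their common $z$-value, so that $z(v)=d_vz^-(v)$. Both $z$ and $z^-$ at least double from a high node to its parent. We use the following *charging rule*, which follows by exchanging the order of summation. If rates $\rho_v\ge0$ on the high nodes sum to at most $\rho$ along every root-to-leaf path, then
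$$\sum_v\rho_vz(v)\le\rho\,z(\Omega).$$

**S3.2 Ordinary Nodes.** Put $\kappa(v)=\log|P_v|$ for ordinary $v$, and $\kappa(v)=1$ for giant $v$.

**Lemma S.1** $\sum_{v\text{ high}}\kappa(v)\le\varepsilon z(\Omega)$.

Proof: Use the rates $\rho_v=\kappa(v)/z(v)$. A high node contains more than $L$ units or a node of degree at least $m_0$. In both cases (8) gives $z(v)\ge\log L$, since $m_0\ge\log L$.

Suppose $d_v<m_0$. The children of $v$ are either high or contain more than $L/m_0$ units each. Thus $z^-(v)\ge\frac12\log L$. Also $\rho_v\le(\log m_0)/z^-(v)$. By doubling, these rates sum to at most $4\log m_0/\log L=4/\log m_0$ on a path.

Suppose $d_v\ge m_0$. Then $\kappa(v)\le d_v^{2/3}$, by Maróti's theorem if $v$ is ordinary and trivially if it is giant. As $z(v)\ge d_v\ge m_0$, we get $\rho_v\le z(v)^{-1/3}$. These rates sum to at most $5m_0^{-1/3}$ on a path.

The total is at most $\varepsilon$ for large $m_0$. ∎

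**S3.3 Giant Nodes.** A subgroup *acts at* an internal node if it stabilises the node and moves a child. It acts at a leaf if it stabilises the leaf and moves one of its points. If a subgroup moves a point $x$, it acts at the deepest node containing $x$ that it stabilises.

Let $M\in\mathcal M(G)$ have head $A_m$ with $m\ge m_0$. By Lemma 2.1(e), it does not act at any low internal node. Call $M$ *pure* if it acts only at giant nodes, and let $V_M$ be the set of these nodes.

Suppose $M$ is pure and $v\in V_M$. The image of $M$ in $P_v$ is nontrivial, perfect and subnormal, so it is $A_{d_v}$. Hence $d_v=m$ and the kernel is $R(M)$. By Lemma 2.1(b), $M$ is the only member of $\mathcal M(G_v)$ acting at $v$. It follows that $M\trianglelefteq G_v$, and that $V_M$ and $V_E$ share no node when $M$ and $E$ are distinct pure subgroups.

Since $M$ is transitive on the children of each node in $V_M$, these nodes partition its support. Label their children by $[m]$ so that $M$ acts on the labels in the same way at every node. This is possible because all automorphisms of $A_m$ come from $S_m$. Let $B_i$ be the union of the children labelled $i$, and put $y_M=z(B_1)$. Then
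$$\sum_{v\in V_M}z(v)=m\,y_M,\qquad y_M\ge z^-(v)\quad(v\in V_M).\tag{10}$$

**Lemma S.2** *If $M$ is pure, then $y_M>\min(\log^2m,\ \varepsilon^{-1}\log n)$.*

Proof: Suppose that $y=y_M$ is at most both quantities. We show that $M$ is admissible. It then lies in some $M_u$ and stabilises every node, contradicting purity.

By (8) and (9), $B_1$ contains fewer than $m-1$ cells, and each unit $u\subseteq B_1$ has $w(u)\le2y$. We record two facts about such a unit.

- **Fact 1: $M_u\le M$.** This is trivial for a singleton. Otherwise $M$ moves $u$, so it does not normalise $M_u$, and Lemma 2.1(c) applies.
- **Fact 2: if $E\in\mathcal M(G_u)$ moves a point of $u$ and has head $A_{m'}$ with $m'\ge m-1$, then $E\le M_u$.** By (5), the normal subgroup $M_u\times G_{(u)}$ of $G_u$ has index at most $2^{2\varepsilon y}<|A_{m-1}|$. It therefore contains $E$, by Lemma 2.1(b). Now apply Lemma 2.1(d).

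*Step 1: $M$ is a counting subgroup.* The group $Y=M_{B_1}$ satisfies $Y/R(M)\cong A_{m-1}$. Let $E$ be the unique member of $\mathcal M(Y)$ not contained in $R(M)$. It induces $A_{m-1}$ on $B_2,\dots,B_m$. We claim that it fixes $B_1$ pointwise.

Suppose $E$ moves a point in the child $c$ labelled 1 of some $v_0\in V_M$. The group $G_c$ normalises $M$, $R(M)$ and $Y=M\cap G_c$. Hence $E\trianglelefteq G_c$. Now $E$ acts at some node $v\subseteq c$, and $E\trianglelefteq G_v$. If $v$ were a leaf, Fact 2 would give $E\le M_v$, although $E$ moves blocks. So $v$ is internal, and $d_v\ge m-1$ by Lemma 2.1(e).

By the same lemma, $E$ stabilises every cell in $B_1$. Since it moves a child of $v$, that child is not a union of cells, so $v$ is low. Thus $m-1\le d_v<m_0\le m$. It follows that $d_v=m-1$ and that $E$ induces $A_{m-1}$ on the children.

Now $E$ carries a unit in one child of $v$ to a unit in another, within the same cell. Some element of $Q$ does the same, and this element stabilises $v$. The image of $Q\cap G_v$ in $P_v$ is therefore a nontrivial normal subgroup, so it contains $A_{m-1}$. Hence $E\cap Q$, which contains $[E,Q\cap G_v]$, also induces $A_{m-1}$. As $E$ is one-headed, $E\le Q$. This is impossible, because $E$ moves children of the high node $v_0$.

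The claim follows. By conjugation the same holds for every block, and Lemma 4.1 applies.

*Step 2: condition (i) holds.* By (8), $\log b\le y\le\log^2m\le\lfloor\sqrt m\rfloor$. By Fact 1, the block group $H$ contains $\prod_{u\subseteq B_1}M_u$. Equations (5) and (9) then give
$$\log s\le2w(B_1)\le4Ly\le a\log n.$$

*Step 3: condition (ii) holds.* Let $E$ be a counting subgroup with at least $m$ blocks whose support meets that of $M$. After relabelling, it moves a point $x\in B_1$. Suppose that neither group contains the other.

By Lemma 2.1(c) they normalise each other, so $[E,M]\le E\cap M\le R(M)$. Thus $E$ centralises the head of $M$, and by (3) it stabilises $B_1$. By Lemma 2.1(e) it stabilises every cell in $B_1$, and hence the maximal low node containing $x$. It cannot act at a low internal node, so it acts at the unit $u$ containing $x$. Facts 2 and 1 give $E\le M_u\le M$, a contradiction. ∎

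**Lemma S.3** $\sum_{M\text{ pure}}\log|M:R(M)|\le2\varepsilon z(\Omega)$.

Proof: For $v\in V_M$, put $\rho_v=(\log m)/y_M$. Give all other nodes rate zero. By (10),
$$\log|A_m|\le m\log m=\sum_{v\in V_M}\rho_vz(v).$$

If $y_M>\log^2m$, then $\rho_v\le y_M^{-1/2}\le\min(1/\log m_0,\ z^-(v)^{-1/2})$. On a path, these rates sum to at most
$$\sum_{i\ge0}\min\left(\frac1{\log m_0},\,2^{-i/2}\right)\le\frac1{\sqrt{\log m_0}}\sum_{i\ge0}2^{-i/4}\le\varepsilon.$$

Otherwise Lemma S.2 gives $\rho_v\le\varepsilon\log d_v/\log n$. The degrees on a path have product at most $n$, so these rates also sum to at most $\varepsilon$. Apply the charging rule. ∎

**S3.4 The Index of $Q$.** List the high nodes $v_1,v_2,\dots$ with parents first. Let $G_i$ be the subgroup stabilising every child of $v_1,\dots,v_i$. These groups form a subnormal chain from $G_0=G$ to $Q$, and $G_{i-1}/G_i$ is a subnormal subgroup of $P_{v_i}$. At a giant node of degree $d$, this quotient is $1$, $A_d$ or $S_d$.

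Let $\mathcal L$ consist of the members of $\mathcal M(G)$ that are not contained in $Q$ and have an alternating head of degree at least $m_0$. Lemma 2.1(b) gives
$$\log|G:Q|\le\sum_{v\text{ high}}\kappa(v)+\sum_{M\in\mathcal L}\log|M:R(M)|.$$
The first sum is at most $\varepsilon z(\Omega)$ by Lemma S.1. Every $M\in\mathcal L$ falls under one of three cases.

1. *It acts at an ordinary node $v$.* By Lemma 2.1(b) in $G_v$, the members acting at $v$ contribute at most $\kappa(v)$. The total is at most $\varepsilon z(\Omega)$.
2. *It acts at a leaf.* By Lemma 2.1(c), $Q$ normalises $M$. So $M$ acts at every unit in that leaf's cell $O$. Fix one such unit $u$ for each cell. The group $M$ lies in neither $M_u$ nor $G_{(u)}$. By Lemma 2.1(d) and (b), the members acting at $u$ contribute at most $\log|G^u:M_u|\le\varepsilon w(u)\le2\varepsilon z(O)$. The total is at most $2\varepsilon z(\Omega)$.
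3. *It is pure.* The total is at most $2\varepsilon z(\Omega)$ by Lemma S.3.

Thus $\log|G:Q|\le6\varepsilon z(\Omega)$.

**S3.5 Completing the Proof.** Equation (7) now gives
$$\lambda(G)\ge(1-6\varepsilon)z(\Omega)\ge\tfrac12z(\Omega).$$
Summing (9) over the cells proves both lower bounds in Theorem 4.3.

We also have $\log|G:Q|\le\lambda(G)$. The group $Q$ induces at most $L^{|U|}$ permutations of the units, and the kernel of this action embeds in $\prod_uG^u$. By (5),
$$\log|Q:K|\le|U|\log L+\varepsilon w(\Omega)\le(1+\log L)\,w(\Omega)=O(\lambda(G)).$$

Finally, $N(G^u)\le N(G)$ for every unit $u$. To see this, extend assignments on $u$ by the value 1 elsewhere. An element of $G$ relating two such assignments must stabilise $u$, unless both are identically 1. Therefore $\varepsilon w(u)\le2\varepsilon\lambda(G^u)\le\frac12\lambda(G)$. Lemma 4.2 now bounds both $s_u$ and $|\overline M_u:M_u|$ by $\sqrt{N(G)}$ for non-singleton units. ∎

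## S4 Proof of Lemma 4.4

Use $\varepsilon=1/12$. Report $N(G)>T$ at once if $T<\max(n+1,k)$. Keep all generating sets of size at most $n^2$.

Along with the count, a successful call returns a procedure for *transporter queries*. Given assignments $x$ and $y$, such a query returns $\{g\in G:gx=y\}$, either as the empty set or as a coset with generators.

**S4.1 Building the Schematic.** Assume for now that $N(G)\le T$. List the counting subgroups, and call countStates$(H,\sqrt T)$ on each block group. Among the subgroups whose call succeeds, select the maximal admissible ones. By Theorem 4.3 the call succeeds for every maximal admissible subgroup, so this recovers the counting schematic.

**S4.2 Answering Queries.** We use the coset recursion of Luks [12].

- A query for $H_u\wr S_{m_u}$ needs at most $2m_u^2$ queries for $H_u$. Two assignments are equivalent exactly when their blocks can be matched in equivalent pairs. A stabiliser is generated by block stabilisers and swaps of equivalent blocks.
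- A query for $M_u$ is answered by intersecting the resulting coset with $M_u$, which has index at most $T$ in $\overline M_u$.
- A query for $K$ splits over the units.
- A query for $G$ reduces to one query for each of the $T^{O(1)}$ cosets of $K$.

**S4.3 Counting and Running Time.** Enumerate orbit representatives by breadth-first search, as in [10]. Start from a constant assignment. For each representative, try every change of one variable, and compare the result with the representatives already found. This reaches every orbit, because the graph of single changes is connected and $G$-invariant. It uses at most $nkT^2$ queries.

Let $\tau(T)$ bound the time for a call and for a subsequent query. The steps above take time at most $T^c(1+\tau(\sqrt T))$ for an absolute constant $c$. By induction we may take $\tau(T)=T^{c'}$ for $T\ge2$, with a sufficiently large absolute constant $c'$.

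To remove the assumption $N(G)\le T$, stop each call when its time bound is reached. Any completed count is correct, since the selected counting subgroups always have disjoint supports and lie in $G$. A timeout, or a completed count above $T$, therefore certifies that $N(G)>T$. ∎
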